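# GLOBAL KL CONVERGENCE RATES WITH SHARP EXPONENTS FOR MEAN-FIELD STEIN VARIATIONAL GRADIENT DESCENT WITH UNWEIGHTED AND PARTIALLY REWEIGHTED BESSEL KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stein Variational Gradient Descent (SVGD) moves slowly where the target density $p_*$ is small. We determine how much this costs and how much is recovered by reweighting the kernel. We work on $\mathbb R^d$, in continuous time and in the population limit, with a log-Sobolev target whose potential has a bounded Hessian. The kernel is $p_*(x)^{-\alpha}G(x-y)p_*(y)^{-\alpha}$, where $G$ is the Bessel kernel, which is the Laplace kernel for $d=1$ and is singular for $d\ge2$.

For $0<\alpha<1/2$, the worst-case KL divergence over all initializations of finite KL divergence is, up to constants, $t^{-1/(1-2\alpha)}(\ln t)^{d/2-1}$ at large times $t$. For the unweighted kernel, $\alpha=0$, we prove KL convergence from every such initialization. The rate is $O((\ln t)^{d+2}/t)$ if the initialization has an exponential moment, and the exponent of $t$ cannot be improved for any compactly supported initialization. This upper bound also holds at zero bandwidth, which settles a question of Carrillo, Skrzeczkowski and Warnett for these targets. No smoothness or warmness is assumed along the trajectory.

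## 1 INTRODUCTION

Many problems in Bayesian statistics require samples from a density $p_*=e^{-f_*}$ on $\mathbb R^d$ that is known only up to a constant. Several samplers can be read as descent methods for the Kullback-Leibler (KL) divergence
$$H_{p_*}(p)=\int p\ln\frac{p}{p_*}\,dx. \tag{1}$$
Langevin dynamics reduces Eq. 1 exponentially fast under a log-Sobolev inequality (LSI) (Vempala & Wibisono, 2019). SVGD (Liu & Wang, 2016) is a deterministic alternative that smooths the descent direction with a kernel.

Much less is known about Eq. 1 along SVGD. For standard kernels, the general guarantees are weak convergence and an $O(1/t)$ bound on the time average of the squared Kernelized Stein Discrepancy (KSD) (Liu, 2017; Lu et al., 2019; Korba et al., 2020; Salim et al., 2022). KL rates are available after changing the algorithm by regularization (He et al., 2022) or by adding noise (Banerjee & Kim, 2026). For SVGD itself they would follow from a Stein log-Sobolev inequality (SLSI), but that inequality fails for regular kernels (Duncan et al., 2023).

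Our starting point is the work of Anonymous (n.d.), who attribute the difficulty to gradient vanishing in low-density areas. They multiply the kernel on both sides by $p_*^{-1/2}$, a weight that also appears in a one-dimensional example of Duncan et al. (2023). They obtain exponential decay down to an error floor, provided that the flow starts near the target and stays smooth and warm.

Carrillo et al. (2024) later proved an SLSI for Bessel-type kernels with weights at least as large as $p_*^{-1/2}$. They also showed that without a weight, the SLSI fails together with its power-type variants. Chizat et al. (2026) proved KL rates on the torus, where there are no tails. To our knowledge, no last-iterate KL rate was known on $\mathbb R^d$ for a translation-invariant kernel, or for any weight $p_*^{-\alpha}$ with $\alpha<1/2$. For the zero-bandwidth limit of the unweighted flow, Carrillo et al. (2026) leave open even convergence without a rate.

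We treat the whole range $0\le\alpha<1/2$ for the Bessel kernel and for smooth log-Sobolev targets. Our contributions are the following.

- For $0<\alpha<1/2$, we find the worst-case KL rate, including its logarithmic factor. Up to constants, it is the target mass of the low-density area $\{p_*^{1-2\alpha}\le 1/t\}$. The upper bound does not depend on the initialization, and warm starts attain the lower bound.
- For $\alpha=0$, we prove global KL convergence with a rate determined by the tail of the initialization. Under an exponential moment it is $1/t$ up to logarithms, and this exponent is optimal. The upper bound is uniform in the bandwidth, down to and including zero.

## 2 PRELIMINARIES

This section states the assumption on the target, defines the flow, and records the dissipation identity. All proofs are in the appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\|\cdot\|_q$ for the $L^q$ norm, and $\mathcal B(x,r)$ for a ball. We abbreviate $H_{p_*}$ to $H$. Sobolev spaces carry a superscript, as in $H^1$ and $H^{-1}$. Unless stated otherwise, $c,C>0$ depend only on $d$, $p_*$ and $\alpha$, and $a\asymp b$ means $cb\le a\le Cb$. We fix a smooth nonincreasing function $\zeta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and set $\zeta_R(x)=\zeta(|x|/R)$.

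### 2.1 Log-Sobolev targets

The following assumption is in force throughout.

- **[A]** The probability density $p_*=e^{-f_*}$ has $f_*\in C^2(\mathbb R^d)$ and $\|\nabla^2f_*\|_{\rm op}\le L$. It satisfies the LSI $H(p)\le\frac1{2\mu}\int p\,|\nabla\ln(p/p_*)|^2$ for some $\mu>0$.

Apart from continuity of the Hessian, this is Assumption [A$_1$] of Anonymous (n.d.). It allows multimodal targets, but it determines the shape of the tails.

**Lemma 2.1.** *The function $f_*$ attains its minimum. Put $V=f_*-\min f_*+1$. There is $\ell_0\ge2$ such that*
$$c|x|^2\le V\le C(1+|x|^2),\qquad cV-C\le|\nabla V|^2\le2LV, \tag{2}$$
*and $|\{\ell\le V<\ell+1\}|\asymp\ell^{d/2-1}$ for $\ell\ge\ell_0$. Consequently, for fixed $b>0$ and $j\ge0$,*
$$\int_{V>s}V^je^{-bV}\,dx\asymp s^{j+d/2-1}e^{-bs}\qquad(s\ge\ell_0). \tag{3}$$

### 2.2 SVGD with a reweighted Bessel kernel

Let $G$ be the Green function of $1-\Delta$, and let $G_\sigma=\sigma^{-d}G(\cdot/\sigma)$ for $0<\sigma\le1$. For $d=1$, $G(z)=\frac12e^{-|z|}$. In general $G(z)=(2\pi)^{-d/2}|z|^{1-d/2}K_{d/2-1}(|z|)$ is a radially decreasing probability density. The standard asymptotics of the Bessel functions $K_\nu$ give
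$$\nabla G\in L^1,\qquad |z||\nabla G(z)|\le C(1+|z|)G(z),\qquad \int(1+|z|)^2e^{|z|/2}G(z)\,dz<\infty. \tag{4}$$
For $0\le\alpha\le1/2$ we use the kernel
$$k(x,y)=p_*(x)^{-\alpha}\,G_\sigma(x-y)\,p_*(y)^{-\alpha}. \tag{5}$$
An unknown normalizing constant in $p_*$ only rescales time.

Given a probability density $p$, put
$$\gamma=1-\alpha,\qquad h=p/p_*,\qquad u=p\,p_*^{-\alpha},\qquad J=\nabla u+\gamma u\nabla V=p_*^\gamma\nabla h,$$
with derivatives in the sense of distributions. The SVGD velocity $\int[k(\cdot,y)\nabla\ln p_*(y)+\nabla_yk(\cdot,y)]p(y)\,dy$ then takes the form
$$\phi=p_*^{-\alpha}W,\qquad W=-G_\sigma*J.$$

To define this for rough densities, let $\mathcal AF=\nabla\cdot F-\gamma\nabla V\cdot F$ and $\|F\|_{\mathcal H}^2=\|F\|_2^2+\sigma^2\|\nabla F\|_2^2$. The squared KSD is
$$D(p)=\sup\Big\{\Big(\int u\,\mathcal AF\Big)^2:\ F\in C_c^1(\mathbb R^d;\mathbb R^d),\ \|F\|_{\mathcal H}\le1\Big\}.$$
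When it is finite, $W=W[p]$ is the Riesz representative determined by
$$\langle W,F\rangle_{\mathcal H}=\int u\,\mathcal AF\qquad(F\in C_c^1). \tag{6}$$
Thus $D(p)=\|W\|_{\mathcal H}^2\ge\|J\|_{H^{-1}}^2$. These definitions also make sense for $\sigma=0$, where $W=-J\in L^2$.

A **solution** is a narrowly continuous curve $(p_t)_{t\ge0}$ of probability densities such that $H(p_0)<\infty$, $\int_0^TD(p_t)\,dt<\infty$ for every $T$, and
$$\partial_tp_t+\nabla\cdot(p_t\phi_t)=0 \tag{7}$$
in distributions. Lemma 4.1 below shows that the flux $p\phi=uW$ is integrable on $[0,T]\times\mathbb R^d$.

**Proposition 2.2.**

1. *If $\sigma>0$, a solution starts from every $p_0$ with $H(p_0)<\infty$.*
2. *If $\sigma>0$, or if $\sigma=\alpha=0$, every solution satisfies*
$$H(p_t)+\int_0^tD(p_s)\,ds=H(p_0)\qquad(t\ge0). \tag{8}$$
3. *Fix $\sigma>0$. Any sequence of solutions $p^n$ with $\sup_nH(p_0^n)<\infty$ has a subsequence that converges narrowly at every time to a solution $p$, with $W[p^n]\rightharpoonup W[p]$ in $L^2(0,\infty;H^1)$.*

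We neither claim nor need uniqueness. All bounds below hold for every solution.

## 3 KL CONVERGENCE RATES OF SVGD

We first give the rate under partial reweighting, and then turn to the unweighted kernel. Appendix A compares the results with earlier ones.

### 3.1 Partially reweighted kernels

For $0\le\alpha<1/2$, set
$$\kappa=\frac1{1-2\alpha},\qquad \mathcal R_\alpha(t)=t^{-\kappa}\big(\ln(e+t)\big)^{d/2-1}.$$

**Theorem 3.1.** *Suppose **[A]** holds, $0<\alpha<1/2$ and $0<\sigma\le1$.*

1. *Every solution satisfies $H(p_t)\le C\,\mathcal R_\alpha(t)$ for all $t>0$. The constant is independent of $p_0$ and $\sigma$.*
2. *For every $t\ge C$ there is an initialization with $p_0\le2p_*$ and $\chi^2(p_0\|p_*)\le1/4$ from which every solution satisfies $H(p_t)\ge c\,\mathcal R_\alpha(t/\sigma^2)$.*

*Part 2 also holds for $\alpha=0$.*

For fixed $\sigma$, $0<\alpha<1/2$ and large $t$, Eq. 3 lets us restate the theorem as
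$$\sup_{\text{solutions}}H(p_t)\ \asymp\ \int_{\{p_*^{1-2\alpha}\le1/t\}}p_*\,dx, \tag{9}$$
where the lower constant depends on $\sigma$.

**Remark 1.** The exponent $\kappa$ diverges as $\alpha\uparrow1/2$. At $\alpha=1/2$, Lemma 4.1 gives $H\le\chi^2\le CD$, and hence $H(p_t)\le e^{-ct}H(p_0)$. Chewi et al. (2020) use the same mechanism for the $\chi^2$ flow, and Carrillo et al. (2024) cover this kernel when the target is Gaussian. So within the family in Eq. 5, the power chosen by Anonymous (n.d.) is the smallest that gives a uniform exponential rate, even over warm starts.

**Remark 2.** The proofs of Theorem 3.1 and of Proposition 2.2 for $\sigma>0$ use only that $\|\cdot\|_{\mathcal H}$ is a Hilbert norm equivalent to the $H^1$ norm. With kernel-dependent constants, they apply to every smoothing kernel whose Fourier transform is comparable to $(1+|\xi|^2)^{-1}$.

### 3.2 Unweighted kernels

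For $\alpha=0$ there is no inequality $H^b\le CD$ with $b\ge1$. Indeed, a smooth bump dilated to radius $R$ has $H\asymp R^2$ and $D\le CR^{2-d}$. A rate holds nevertheless.

**Theorem 3.2.** *Suppose **[A]** holds, $\alpha=0$ and $0\le\sigma\le1$. Every solution satisfies, for all $t\ge3$ and $R\ge\ln t$,*
$$H(p_t)\le C\Big(\frac{R^{d+2}}t+\int_{|x|>R}|x|^2p_0\,dx+\frac{H(p_0)}{t^2}\Big), \tag{10}$$
*with $C$ independent of $p_0$ and $\sigma$. In particular, $H(p_t)\to0$. Moreover:*

- *if $\int e^{a|x|}p_0<\infty$ for some $a>0$, then $H(p_t)=O\big((\ln t)^{d+2}/t\big)$;*
- *if $\int|x|^mp_0<\infty$ for some $m>2$, then $H(p_t)=O\big(t^{-(m-2)/(m+d)}\big)$.*

**Remark 3.** For $\sigma=\alpha=0$, Eq. 7 becomes $\partial_tp=\nabla\cdot(p^2\nabla\ln(p/p_*))$. Carrillo et al. (2026, Theorem 2.9) construct weak solutions of this equation and state their long-time convergence as an open problem. Those solutions are narrowly continuous, have finite KL divergence, and have $J\in L^2$ in space and time. They are therefore solutions in our sense, and Theorem 3.2 solves the problem for targets satisfying **[A]**.

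We say that $p_0$ has **mismatched tails** if there are balls $\mathcal B_j$ of a common radius, with centers tending to infinity, on each of which
$$\sup p_0\le\tfrac12\inf p_*\qquad\text{or}\qquad\inf p_0\ge2\sup p_*.$$
Every compactly supported $p_0$ qualifies. If $p_*$ is Gaussian, so does every Gaussian $p_0\ne p_*$. In that case $|\ln(p_0/p_*)|$ grows at least linearly along some ray, while each log-density oscillates by $O(\delta|x|)$ on $\mathcal B(x,\delta)$.

**Theorem 3.3.** *Suppose **[A]** holds, $\alpha=0$ and $0<\sigma\le1$.*

1. *If $p_0$ has mismatched tails, every solution satisfies $\limsup_{t\to\infty}t(\ln t)^3H(p_t)=\infty$. If $p_0$ also has an exponential moment, then*
$$\limsup_{t\to\infty}\frac{\ln H(p_t)}{\ln t}=-1.$$
2. *Fix $m\ge2$. For every large $t$ there is $p_0$ with $H(p_0)+\int|x|^mp_0\le C$ from which every solution satisfies $H(p_t)\ge c\,t^{-(m-2)/(m+d-2)}$. Here the constants also depend on $m$ and $\sigma$.*

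Part 2 does not match the upper bound exactly. It does show that under a polynomial moment condition the exponent must deteriorate with the dimension. Taking $m=2$ shows that bounded initial KL divergence gives no uniform rate at all. By Theorem 3.1, any $\alpha\in(0,1/2)$ removes both effects.

## 4 LOW-DENSITY AREAS AND THE KL RATE

The following heuristic explains Eq. 9. Near a point $x$, the linearized flow damps a rapidly oscillating perturbation at rate $p_*(x)^{1-2\alpha}/\sigma^2$. At time $t$, the area where this rate is below $1/t$ should still carry its initial error. The lemmas of this section establish the corresponding bounds for the nonlinear flow.

### 4.1 Weak Stein log-Sobolev inequalities

The first step is to identify a norm that the dissipation controls.

**Lemma 4.1.** *Let $0\le\alpha\le1/2$, $0\le\sigma\le1$ and $D(p)<\infty$. There is $c_p\in[0,C]$, equal to $1$ when $\alpha>0$, such that*
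$$\|u-c_pp_*^\gamma\|_2^2\le C\,D(p). \tag{11}$$
*Moreover, $\int u|\nabla V||F|\le C(1+\sqrt{D(p)})\|F\|_{H^1}$ for every $F\in H^1$, and Eq. 6 holds for all such $F$.*

For Gaussian targets, Eq. 11 is essentially inequality (B) of Carrillo et al. (2024), whose proof uses the quadratic potential in Fourier variables. Chizat et al. (2026) prove an analogue on the torus. Our proof uses a symmetrization that needs only a bounded Hessian and a growing gradient.

For $\alpha<1/2$, the norm in Eq. 11 is too weak in the tails to dominate the KL divergence. We therefore allow a remainder, as in the weak inequalities of Röckner & Wang (2001) and Cattiaux et al. (2007).

**Lemma 4.2.** *Let $0\le\sigma\le1$. If $0<\alpha<1/2$, then*
$$H(p)\le C\big(rD(p)+\mathcal R_\alpha(r)\big)\qquad(r>0). \tag{12}$$
*If $\alpha=0$, then for $r\ge e^{\ell_0}$ and $\ell\ge(\ln r)^2$,*
$$H(p)\le C\Big(rD(p)+\frac{\ell^{(d+2)/2}}r+\int_{V>\ell}Vp\Big). \tag{13}$$

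### 4.2 Tails along the flow

The last term of Eq. 13 has to be controlled through the dynamics. The next lemma shows that repulsion sends very little mass beyond a distance of order $\ln t$. It takes the place of a warmness assumption on the trajectory.

**Lemma 4.3.** *Let $\alpha=0$ and $0\le\sigma\le1$. There is $C_1\ge1$, independent of $\sigma$, such that every solution satisfies, for $R\ge1$ and $t\ge0$,*
$$\int_{V>C_1R^2}Vp_t\le C\int_{|x|>R}|x|^2p_0+Ce^{-2R}\big(1+t+H(p_0)\big).$$

For the lower bounds we follow the level sets of the density, using the renormalization method of DiPerna & Lions (1989).

**Lemma 4.4.** *Let $\sigma>0$ and let $p_t$ be a solution. Let $q\in C^1(\mathbb R^d)$ be positive, let $\varphi\in C_c^1(\mathbb R^d)$, and let $\Phi\in C^1([0,\infty))$ have a bounded derivative. For all $0\le s\le t$,*
$$\Big[\int\varphi\,q\,\Phi(p/q)\Big]_s^t=\int_s^t\!\!\int\Big(\Phi(p/q)\,\nabla\cdot(\varphi q\phi)-\varphi\,\frac pq\,\Phi'(p/q)\,\nabla\cdot(q\phi)\Big). \tag{14}$$
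*In particular, the indicator $\theta_t=\mathbf 1_{\{p_t=0\}}$ satisfies*
$$\Big[\int\varphi\,p_*\theta\Big]_s^t=\int_s^t\!\!\int\theta\,\nabla\cdot(\varphi p_*^\gamma W). \tag{15}$$

Since $0\le\theta\le1$, Eq. 15 limits how fast empty regions can be filled, without any bound on $p_t$. The use of empty regions and finely oscillating densities is borrowed from the theory of compressible fluids (Lions, 1998).

## 5 CONCLUSIONS

For mean-field SVGD with the Bessel kernel and a smooth log-Sobolev target, gradient vanishing in low-density areas determines the KL rate. With the weight $p_*^{-\alpha}$ and $0<\alpha<1/2$, the worst-case exponent is $1/(1-2\alpha)$. Without a weight, it is $1$ for initializations with an exponential moment.

The results have three limits. The dependence of the constants on the dimension and the target is not tracked. For $\alpha=0$, the logarithmic factors in the upper and lower bounds differ, and so do the exponents under polynomial moments. Finally, we prove no upper bound for smoother kernels such as the RBF kernel, for discrete time, or for finitely many particles.

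## REFERENCES

C. Amrouche and V. Girault. Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension. *Czechoslovak Mathematical Journal*, 44, 1994.

Anonymous. Local KL convergence rate for Stein variational gradient descent with reweighted kernel. Manuscript under double-blind review, n.d.

S. Banerjee and D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. *arXiv:2608.28827*, 2026.

J. A. Carrillo, J. Skrzeczkowski, and J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. *arXiv:2412.10295*, 2024.

J. A. Carrillo, J. Skrzeczkowski, and J. Warnett. Stein variational gradient descent dynamics for highly concentrated kernels. *arXiv:2605.03627*, 2026.

P. Cattiaux, I. Gentil, and A. Guillin. Weak logarithmic Sobolev inequalities and entropic convergence. *Probability Theory and Related Fields*, 139, 2007.

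S. Chewi, T. Le Gouic, C. Lu, T. Maunu, and P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. *NeurIPS*, 2020.

L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. *arXiv:2605.09456*, 2026.

P. Constantin, W. E, and E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Communications in Mathematical Physics*, 165, 1994.

R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Inventiones Mathematicae*, 98, 1989.

R. L. Dobrushin. Vlasov equations. *Functional Analysis and Its Applications*, 13, 1979.

A. Duncan, N. Nüsken, and L. Szpruch. On the geometry of Stein variational gradient descent. *Journal of Machine Learning Research*, 24, 2023.

Y. He, K. Balasubramanian, B. K. Sriperumbudur, and J. Lu. Regularized Stein variational gradient flow. *arXiv:2211.07861*, 2022.

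A. Korba, A. Salim, M. Arbel, G. Luise, and A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. *NeurIPS*, 2020.

P.-L. Lions. *Mathematical Topics in Fluid Mechanics*, volumes 1 and 2. Oxford University Press, 1996 and 1998.

Q. Liu. Stein variational gradient descent as gradient flow. *NeurIPS*, 2017.

Q. Liu and D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

J. Lu, Y. Lu, and J. Nolen. Scaling limit of the Stein variational gradient descent: The mean field regime. *SIAM Journal on Mathematical Analysis*, 51, 2019.

M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis*, 185, 2001.

A. Salim, L. Sun, and P. Richtárik. A convergence theory for SVGD in the population limit under Talagrand's inequality T1. *ICML*, 2022.

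S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.

## A COMPARISON OF THE RATES IN SECTION 3

Table 1: Guarantees for SVGD in the population limit. Each work has its own assumptions on the target.

| Result | Space and kernel | Initialization | Criterion | Rate |
|---|---|---|---|---|
| Korba et al. (2020) | $\mathbb R^d$, smooth and bounded | finite KL | averaged KSD$^2$ | $O(1/t)$ |
| Anonymous (n.d.) | $\mathbb R^d$, narrow, weight $p_*^{-1/2}$ | local, with trajectory assumptions | KL | $O(e^{-ct}+\epsilon)$ |
| Carrillo et al. (2024) | $\mathbb R^d$, Bessel type, weight $\ge cp_*^{-1/2}$ | finite KL | KL | $O(e^{-ct})$ |
| Chizat et al. (2026) | torus, Coulomb | bounded density | KL | $O(e^{-ct})$ |
| Chizat et al. (2026) | torus, smoother Riesz | smooth and local | KL | polynomial |
| Theorem 3.1 | $\mathbb R^d$, Bessel, $0<\alpha<1/2$ | finite KL | worst-case KL | $\Theta(\mathcal R_\alpha(t))$ |
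| Theorems 3.2, 3.3 | $\mathbb R^d$, Bessel, no weight | finite KL, exponential moment | KL | $\tilde O(1/t)$, sharp exponent |

## B PROOFS OF THE RESULTS IN SECTIONS 2 AND 4

The proofs appear in their logical order. We write $\Psi(h)=h\ln h-h+1$, so that
$$H(p)=\int p_*\Psi(h),\qquad 0\le\Psi(h)\le(h-1)^2,\qquad\Psi(0)=1.$$
We use three standard facts.

- **[F$_1$]** For every $\epsilon>0$, $\|g\|_{H^{-1}}\le\epsilon\|g\|_2+C_\epsilon\|g\|_{H^{-d}}$. Also $\|g\|_{H^{-d}}\le C\|g\|_1$. Both follow by taking Fourier transforms.
- **[F$_2$]** (Lions-Nečas inequality; see Amrouche & Girault, 1994.) Let $g$ be a distribution on a ball $\mathcal B$ with $\nabla g\in H^{-1}(\mathcal B)$. Then $g\in L^2(\mathcal B)$ and $\|g-\bar g\|_{L^2(\mathcal B)}\le C_{\mathcal B}\|\nabla g\|_{H^{-1}(\mathcal B)}$, where $\bar g$ is its average.
- **[F$_3$]** (Commutator lemma; DiPerna & Lions, 1989; Lions, 1996, Lemma 2.3.) Let $p\in L^2(0,T;L^2_{\rm loc})$, $\phi\in L^2(0,T;H^1_{\rm loc})$, and let $\eta_\epsilon$ be a standard mollifier. Then $\nabla\cdot((\eta_\epsilon*p)\phi)-\eta_\epsilon*\nabla\cdot(p\phi)\to0$ in $L^1(0,T;L^1_{\rm loc})$.

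### B.1 Proof of Lemma 2.1

The Hessian bound and Jensen's inequality give $\int_{\mathcal B(x,1)}p_*\ge ce^{-f_*(x)}$. Hence $f_*\to\infty$ at infinity, and the minimum is attained. The two upper bounds in Eq. 2 are standard consequences of $L$-smoothness.

Apply the LSI to $\mathcal N(x,I)$. Its KL divergence is at least $f_*(x)-C$, and its relative Fisher information is at most $2|\nabla f_*(x)|^2+C$. This gives $|\nabla V|^2\ge\mu V-C$.

For large $\ell_0$ we therefore have $|\nabla\sqrt V|\ge c$ on $\{V\ge\ell_0\}$. The steepest descent curve from $x$ reaches the compact set $\{V\le\ell_0\}$ within length $C\sqrt{V(x)}$. Thus $|x|^2\le CV(x)$.

On $\{V\ge\ell_0\}$, the field $X=\nabla V/|\nabla V|^2$ satisfies $|\nabla\cdot X|\le C/V$, and its flow raises $V$ at unit speed. For fixed $K$, the shells $\{\ell+i\le V<\ell+i+1\}$ with integers $0\le i\le K\ell$ therefore have comparable volumes. By Eq. 2, their total volume is comparable to $\ell^{d/2}$ if $K$ and $\ell_0$ are large. So each has volume comparable to $\ell^{d/2-1}$. Summing over shells gives Eq. 3. ∎

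### B.2 Proof of Lemma 4.1

Write $B=\gamma\nabla V$ and $D=D(p)$.

**Step 1: compactly supported functions.** We claim that there is a ball $\mathcal B_0$ such that every compactly supported $g\in L^2$ satisfies
$$\|g\|_2+\|Bg\|_{H^{-1}}\le C\big(\|\nabla g+Bg\|_{H^{-1}}+\|g\|_{L^1(\mathcal B_0)}\big). \tag{16}$$

Fix $\tau>0$ with $\tau^2Ld\le1/2$. The norm defined by $\|g\|_*^2=\tau^2\langle g,G_\tau*g\rangle$ has Fourier weight $(\tau^{-2}+|\xi|^2)^{-1}$. It is equivalent to the $H^{-1}$ norm, and
$$\|\nabla g\|_*^2=\|g\|_2^2-\tau^{-2}\|g\|_*^2.$$
Since $\nabla G_\tau$ is odd,
$$2\langle\nabla g,Bg\rangle_*=\tau^2\iint g(x)g(y)\,(B(x)-B(y))\cdot\nabla G_\tau(x-y)\,dx\,dy.$$
We have $\int|z||\nabla G_\tau|=-\int z\cdot\nabla G_\tau=d$. By Young's inequality, the right side is at most $\tau^2Ld\|g\|_2^2$ in absolute value. Hence
$$\|\nabla g+Bg\|_*^2\ge\tfrac12\|g\|_2^2+\|Bg\|_*^2-\tau^{-2}\|g\|_*^2. \tag{17}$$

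For large $R_0$, let $Y=(1-\zeta_{R_0})B/|B|^2$. By Eq. 2, $\|Y\|_{W^{1,\infty}}\le C/R_0$. From $g=Y\cdot Bg+\zeta_{R_0}g$ and **[F$_1$]**,
$$\|g\|_*\le\frac C{R_0}\|Bg\|_*+\epsilon\|g\|_2+C_\epsilon\|g\|_{L^1(\mathcal B(0,2R_0))}.$$
Insert this in Eq. 17, with $R_0$ large and $\epsilon$ small. This gives Eq. 16 with $\mathcal B_0=\mathcal B(0,2R_0)$.

**Step 2: local control.** Since $\nabla h=p_*^{-\gamma}J$, **[F$_2$]** gives $h\in L^2_{\rm loc}$. Let $c_p\in[0,C]$ be the average of $h$ on $\mathcal B_0$, and put $v=u-c_pp_*^\gamma$. Then
$$\nabla v+Bv=J,\qquad\|v\|_{L^2(\mathcal B_0)}\le C\sqrt D.$$

**Step 3: polynomial growth.** For $\ell\ge1$, let $F_\ell=-\zeta(V/\ell)\nabla V$. Then
$$\mathcal AF_\ell=\zeta(V/\ell)\big(\gamma|\nabla V|^2-\Delta V\big)-\ell^{-1}\zeta'(V/\ell)|\nabla V|^2.$$
Recall that $\zeta'\le0$. After enlarging $\ell_0$ once and for all, Eq. 2 gives
$$\|F_\ell\|_{H^1}\le C\ell^{(d+2)/4},\qquad|\mathcal AF_\ell|\le CV,\qquad\mathcal AF_\ell\ge cV\mathbf 1_{\{V\le\ell\}}\ \text{ on }\{V\ge\ell_0\}. \tag{18}$$
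Use $F_\ell$ in the definition of $D$, with $\ell=CR^2$. Since $u\ge0$ and $\int_{V\le\ell_0}u\le C$, we get
$$\|v\|_{L^1(\mathcal B(0,2R))}\le C(1+\sqrt D)R^{(d+2)/2}\qquad(R\ge1).$$

**Step 4: removing the cutoff.** Put $K=d+2$ and $g_R=\zeta_R^Kv$. Then
$$\nabla g_R+Bg_R=\zeta_R^KJ+K\zeta_R^{K-1}v\nabla\zeta_R.$$
The first term has $H^{-1}$ norm at most $C\sqrt D$. For the second, define $q$ by $1/q=1/2+1/(2K)$. Sobolev embedding gives $L^q\subset H^{-1}$. By Hölder's inequality and Step 3, the second term has norm at most
$$\frac CR\|g_R\|_2^{1-1/K}\|v\|_{L^1(\mathcal B(0,2R))}^{1/K}\le C(1+\sqrt D)^{1/K}R^{-1/2}\|g_R\|_2^{1-1/K}.$$
Eq. 16 now shows that $\|g_R\|_2$ stays bounded, so this term vanishes as $R\to\infty$. By lower semicontinuity,
$$\|v\|_2+\|Bv\|_{H^{-1}}\le C\sqrt D.$$
If $\alpha>0$, then $|1-c_p|=|\int vp_*^\alpha|\le C\sqrt D$, so we may replace $c_p$ by $1$.

It follows that $\|u\|_2+\|u\nabla V\|_{H^{-1}}\le C(1+\sqrt D)$. The field $N=\nabla V/\sqrt{1+|\nabla V|^2}$ is bounded and Lipschitz, and $N\cdot\nabla V\ge|\nabla V|-1$. Thus, for $F\in C_c^1$,
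$$\int u|\nabla V||F|\le\langle u\nabla V,N|F|\rangle+\int u|F|\le C(1+\sqrt D)\|F\|_{H^1}.$$
Fatou's lemma extends this bound to $H^1$, and Eq. 6 then extends by density. ∎

### B.3 Proof of Lemma 4.4

By Lemma 4.1, $p\in L^2(0,T;L^2)$. Since $\sigma>0$, we also have $\phi\in L^2(0,T;H^1_{\rm loc})$. By **[F$_3$]**, $p_\epsilon=\eta_\epsilon*p$ satisfies
$$\partial_tp_\epsilon+\nabla\cdot(p_\epsilon\phi)=r_\epsilon,\qquad r_\epsilon\to0\ \text{ in }L^1(0,T;L^1_{\rm loc}).$$
The chain rule gives Eq. 14 for $p_\epsilon$, with the additional term $\iint\varphi\,\Phi'(p_\epsilon/q)r_\epsilon$. This term tends to zero.

We have $p_\epsilon\to p$ in $L^1$ at every time, and in $L^2$ in space and time. The functions $\Phi(y)$ and $y\Phi'(y)$ are continuous with at most linear growth. So all other terms converge, which proves Eq. 14.

For Eq. 15, take $q=p_*$ and $\Phi(y)=e^{-y/\delta}$. As $\delta\downarrow0$, $\Phi(y)\to\mathbf 1_{\{y=0\}}$ and $y\Phi'(y)\to0$, pointwise and boundedly. ∎

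### B.4 Proof of Proposition 2.2

**Part 2 for $\sigma>0$.** Let $T_n(y)=\min\{n,\max\{y,1/n\}\}$ and $\Phi_n(y)=\int_1^y\ln T_n$. Then $0\le\Phi_n\uparrow\Psi$ and $y\Phi_n'-\Phi_n=T_n-1$. With $q=p_*$ and $\varphi=\zeta_R$, Eq. 14 reads
$$\Big[\int\zeta_Rp_*\Phi_n(h)\Big]_0^t=\int_0^t\!\!\int\Big(\Phi_n(h)p_*^\gamma W\cdot\nabla\zeta_R-\zeta_R(T_n(h)-1)p_*^\gamma\mathcal AW\Big).$$
The first term on the right vanishes as $R\to\infty$, because $\Phi_n(h)p_*^\gamma\le C_n(u+p_*^\gamma)$ is square integrable.

The second term is dominated by $(u+p_*^\gamma)|\mathcal AW|$. By Lemma 4.1, the spatial integral of this function is at most $C_\sigma(1+D)$. Let $R\to\infty$ and then $n\to\infty$. Since $\int u\,\mathcal AW=D$ and $\int p_*^\gamma\mathcal AW=0$, we obtain Eq. 8.

**Part 2 for $\sigma=\alpha=0$.** For almost every time, $p$ and $J$ lie in $L^2$, so $p\in H^1_{\rm loc}$. Apply the identity
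$$\|\nabla g+g\nabla V\|_2^2=\|\nabla g\|_2^2+\|g\nabla V\|_2^2-\int g^2\Delta V$$
to $g=\zeta_Rp$ and let $R\to\infty$. This shows that $\nabla p$ and $(1+|x|)p$ lie in $L^2([0,T]\times\mathbb R^d)$.

The variational formula for KL divergence gives
$$\tfrac12\int Vp_0\le H(p_0)+\ln\int e^{V/2}p_*<\infty. \tag{19}$$
Testing Eq. 7 with truncations of $V$ yields $[\int Vp]_0^t=\int_0^t\int p\nabla V\cdot W$.

Now let a subscript $\epsilon$ denote convolution with the probability density $\eta_\epsilon\propto e^{-|x|/\epsilon}$. Then $|\nabla\ln p_\epsilon|\le1/\epsilon$, and $|\ln p_\epsilon|\le C_\epsilon(1+|x|)$ on $[0,T]$. Since $(1+|x|)p|W|$ is integrable,
$$\Big[\int p_\epsilon\ln p_\epsilon\Big]_0^t=\int_0^t\!\!\int\Big(\nabla p_\epsilon\cdot W_\epsilon+\nabla\ln p_\epsilon\cdot\big((pW)_\epsilon-p_\epsilon W_\epsilon\big)\Big).$$
As in Constantin et al. (1994), we write the last difference as a covariance. With norms taken in space and time,
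$$\|(pW)_\epsilon-p_\epsilon W_\epsilon\|_1\le\|\nabla p\|_2\iint\eta_\epsilon(y)\eta_\epsilon(z)|y-z|\,\|W(\cdot-y)-W(\cdot-z)\|_2\,dy\,dz=o(\epsilon).$$
At every time, $\int p_\epsilon\ln p_\epsilon\to\int p\ln p$, by Jensen's inequality and by lower semicontinuity under bounded second moments. Hence $[\int p\ln p]_0^t=\int_0^t\int\nabla p\cdot W$. Adding the two identities and using $W=-J$ gives Eq. 8.

**Approximate flows for Part 1.** In the rest of this proof, constants may depend on $\sigma$, the initial KL bound, the time horizon, and the ball or test function under consideration.

Let $\eta_n\ge0$ be an even smooth mollifier supported in $\mathcal B(0,1/n)$. For a probability measure $p$, define $W_n[p]\in H^1_0(\mathcal B(0,n))$ by
$$\langle W_n,F\rangle_{\mathcal H}=\int p_*^{-\alpha}\mathcal A(\eta_n*F)\,dp\qquad\big(F\in H_0^1(\mathcal B(0,n))\big), \tag{20}$$
and set $\phi_n=p_*^{-\alpha}\,\eta_n*W_n$.

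For fixed $n$, the integrands with $\|F\|_{\mathcal H}\le1$ are uniformly bounded and Lipschitz. So $p\mapsto\phi_n[p]$ is bounded and Lipschitz from the bounded-Lipschitz metric into $C_b^1$. Picard iteration on characteristics (Dobrushin, 1979) gives a global flow $p^n_t$, which is the image of $p_0$ under $C^1$ diffeomorphisms. The change of variables formula gives
$$\frac d{dt}H(p_t^n)=-\int u^n\mathcal A(\eta_n*W_n)=-\|W_n\|_{\mathcal H}^2.$$

Fix a ball $\mathcal B$, take $n$ large, and put $\tilde u=\eta_n*u^n$. By Eq. 20,
$$\|\nabla\tilde u+\gamma\,\eta_n*(u^n\nabla V)\|_{H^{-1}(\mathcal B)}\le C\|W_n\|_{\mathcal H}.$$
On $\mathcal B$ we have $|\eta_n*(u^n\nabla V)|\le C\tilde u$ and $\|\tilde u\|_{L^1(\mathcal B)}\le C$. Apply **[F$_2$]**, and use **[F$_1$]** to absorb the drift term. This gives
$$\|\eta_n*u^n\|_{L^2(\mathcal B)}\le C(1+\|W_n\|_{\mathcal H}). \tag{21}$$

**Passage to the limit in Parts 1 and 3.** For Part 3, let $\eta_n$ be the Dirac mass and $W_n=W[p^n]$. Then Eq. 21 holds by Lemma 4.1. In both cases,
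$$H(p_t^n)+\int_0^t\|W_n\|_{\mathcal H}^2\le C.$$

For $\varphi\in C_c^\infty$,
$$\Big[\int\varphi\,p^n\Big]_s^t=\int_s^t\!\!\int U^n\cdot W_n,\qquad U^n=\eta_n*(u^n\nabla\varphi). \tag{22}$$
The fields $U^n$ are bounded in $L^\infty(0,T;L^1)$ and in $L^2(0,T;L^2)$. By **[F$_1$]**, Eq. 22 is at most $C\epsilon+C_\epsilon\sqrt{t-s}$ in absolute value, for every $\epsilon>0$. The KL bound gives tightness. By Arzelà-Ascoli, a subsequence converges narrowly at every time to a narrowly continuous curve $p_t$ with $H(p_t)\le C$.

At each time, the Fourier transform of $U^n$ converges pointwise and boundedly to that of $u\nabla\varphi$. So $U^n\to u\nabla\varphi$ in $L^2(0,T;H^{-d})$, and by **[F$_1$]** also in $L^2(0,T;H^{-1})$. Along a further subsequence, $W_n\rightharpoonup W$ in $L^2(0,\infty;H^1)$. Hence Eq. 22 passes to the limit.

The linear relation defining $W_n$ also passes to the limit for each $F\in C_c^\infty$. This gives $W_t=W[p_t]$ for almost every $t$, so $p$ is a solution. ∎

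### B.5 Proof of Lemma 4.2

We may assume $D=D(p)<\infty$.

**The case $0<\alpha<1/2$.** Fix $q\in(1,\kappa)$. Since $2q/(q+1)\in(1,2)$, we have $\Psi(h)\le C|h-1|^{2q/(q+1)}$. Together with Young's inequality and $\Psi(h)\le(h-1)^2$, this gives
$$\Psi(h)\le\lambda(h-1)^2+C\lambda^{-q}\mathbf 1_{\{\lambda<1\}}\qquad(\lambda>0).$$
Take $\lambda=rp_*^{1-2\alpha}$ and integrate against $p_*$:
$$H(p)\le r\|u-p_*^\gamma\|_2^2+Cr^{-q}\int_{p_*<r^{-\kappa}}p_*^{1-q/\kappa}.$$
The first term is at most $CrD$ by Lemma 4.1. For large $r$, the second is at most $C\mathcal R_\alpha(r)$ by Eq. 3. For $r$ bounded above, it is at most $Cr^{-q}\le C\mathcal R_\alpha(r)$.

**The case $\alpha=0$.** Put $s=\ln r$ and $v=p-c_pp_*$. On $\{V\le s\}$ we have $p_*\ge c/r$, so this set has volume at most $Cr$. Since $1-c_p=\int v$, Lemma 4.1 gives
$$(1-c_p)^2\le CrD+C\int_{V>s}(p+p_*).$$
On $\{V\le s\}$, use $p_*\Psi(h)\le2v^2/p_*+2(1-c_p)^2p_*$. On $\{V>s\}$, use
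$$p_*\Psi(h)\le p^2+CVp+p_*\le2v^2+CV(p+p_*).$$
Integrating gives
$$H(p)\le CrD+C\int_{V>s}V(p+p_*). \tag{23}$$

By Eq. 18 and the identity $\int p_*\mathcal AF_\ell=0$,
$$\begin{aligned}c\int_{s<V\le\ell}Vp&\le\int p\,\mathcal AF_\ell-\int_{V\le s}v\,\mathcal AF_\ell+c_p\int_{V>s}p_*\mathcal AF_\ell\\&\le C\big(\ell^{(d+2)/4}+s^{1+d/4}\big)\sqrt D+C\int_{V>s}Vp_*.\end{aligned}$$
Since $\ell\ge s^2$, the first term is at most $C(rD+\ell^{(d+2)/2}/r)$. By Eq. 3, $\int_{V>s}Vp_*\le Cs^{d/2}/r\le C\ell^{(d+2)/2}/r$. Substituting into Eq. 23 proves Eq. 13. ∎

### B.6 Proof of Lemma 4.3

The function $\varrho=\sqrt V\ge1$ is Lipschitz by Eq. 2. For $a\in(0,1]$ and $n\ge S\ge1$, define
$$g_n(s)=\min\{1,e^{a(s-S)},e^{a(n-s)}\},\qquad\psi_n=\int_0^{\varrho}2s\,g_n(s)\,ds,\qquad F=\nabla\psi_n=g_n(\varrho)\nabla V.$$
Both $\psi_n$ and $F$ are bounded. We claim that for a suitable $a$, and all $p$ with $D(p)<\infty$,
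$$\int pF\cdot W\le Ce^{-aS}\|p\|_2^2, \tag{24}$$
uniformly in $n$, $S$ and $\sigma$.

First let $\sigma>0$. Write $z=x-y$, $w=|z|/\sigma\ge|z|$, and $\bar g=g_n(\varrho(x))+g_n(\varrho(y))$. Test Eq. 6 with $G_\sigma*(pF)\in H^1$ and symmetrize:
$$\int pF\cdot W=\frac12\iint p(x)p(y)Q(x,y)\,dx\,dy,$$
$$Q=-(F(x)-F(y))\cdot\nabla G_\sigma(z)-\bar g\,G_\sigma(z)\,\nabla V(x)\cdot\nabla V(y).$$
The integrals converge absolutely, because $p\in L^2$ and $|F(x)||\nabla V(y)|\le C_{n,a}(1+|z|)$.

Since $\ln g_n$ is $1$-Lipschitz, Eq. 2 gives
$$|F(x)-F(y)|\le C\bar g\,\varrho(x)|z|,\qquad\nabla V(x)\cdot\nabla V(y)\ge c\varrho(x)^2-C\varrho(x)(1+|z|).$$
Together with Eq. 4, these yield
$$Q\le\bar g\,G_\sigma(z)\big[C(1+w)\varrho(x)-c\varrho(x)^2\big],$$
with constants independent of $a$.

The bracket can be positive only if $\varrho(x)\le C(1+w)$. In that case both $\varrho(x)$ and $\varrho(y)$ are at most $C_0(1+w)$, for some $C_0\ge1$, and so $\bar g\le2e^{-aS}e^{aC_0(1+w)}$. Choose $a=1/(2C_0)$. Then, everywhere,
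$$Q\le Ce^{-aS}(1+w)^2e^{w/2}G_\sigma(z).$$
Eq. 4 and Young's convolution inequality give Eq. 24. The case $\sigma=0$ follows by letting $\sigma\downarrow0$ for fixed $p$, since then $G_\sigma*J\to J$ in $L^2$.

Test Eq. 7 with $\psi_n$, which is allowed because the flux is integrable. Use Eq. 24, the bound $\|p\|_2^2\le C(1+D)$, and Eq. 8. As $n\to\infty$, $\psi_n$ increases to a function $\psi$, and
$$\int\psi\,p_t\le\int\psi\,p_0+Ce^{-aS}\big(t+H(p_0)\big).$$
The limit satisfies
$$\tfrac12V\mathbf 1_{\{V>2S^2\}}\le\psi\le V\mathbf 1_{\{\varrho>S/2\}}+S^2e^{-aS/2}.$$
Take $S=C'R$, where $C'\ge8/a$ is so large that $\varrho>S/2$ implies $|x|>R$. The lemma follows with $C_1=2C'^2$. ∎

## C THE MAIN THEOREMS IN SECTION 3

### C.1 Proof of Theorem 3.1

**Upper bound.** In Eq. 12, take $r$ to be a small fixed multiple of $t$. Then
$$(\kappa+1)H(p_t)\le tD(p_t)+C\mathcal R_\alpha(t).$$
By Eq. 8, for almost every $t$,
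$$\frac d{dt}\big(t^{\kappa+1}H(p_t)\big)\le Ct^\kappa\mathcal R_\alpha(t)=C\big(\ln(e+t)\big)^{d/2-1}.$$
Integrate from $0$, where $t^{\kappa+1}H(p_t)$ vanishes. This gives $t^{\kappa+1}H(p_t)\le Ct(\ln(e+t))^{d/2-1}$, which is Part 1.

**Lower bound.** Let $0\le\alpha<1/2$ and fix a large $t$. Put
$$\ell=\kappa\ln(C_2t/\sigma^2),\qquad E=\{\ell\le V<\ell+1\},\qquad M=\int_Ep_*,$$
where $C_2$ is chosen below. By Lemma 2.1, $M\asymp\ell^{d/2-1}e^{-\ell}$. Once $C_2$ is fixed, this is comparable to $\mathcal R_\alpha(t/\sigma^2)$.

Cut $E$ along a grid of mesh $1/n$, and split each cell into two parts of equal $p_*$-mass. Let $E_n$ be the union of one part from each cell, and set
$$p_0^n=p_*\,(1+\mathbf 1_E-2\cdot\mathbf 1_{E_n}).$$
This is a probability density that vanishes exactly on $E_n$. It satisfies
$$p_0^n\le2p_*,\qquad\chi^2(p_0^n\|p_*)=M\le\tfrac14,\qquad H(p_0^n)=M\ln2,$$
and $p_0^n\to p_*$ narrowly.

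We claim that for some $n$, every solution from $p_0^n$ has $H(p_t)\ge M/4$. Suppose not, and choose solutions with $H(p_t^n)<M/4$ for every $n$. Write $W^n$ and $\theta^n$ for the associated fields and indicators.

Let $\varphi\in C_c^1$ take values in $[0,1]$, equal $1$ on $E$, and vanish outside $\{\ell-1\le V\le\ell+2\}$. Since $\Psi\ge0$ and $\Psi(0)=1$, Eq. 15 gives
$$H(p_t^n)\ge\int\varphi p_*\theta_t^n=\frac M2+\underbrace{\int_0^t\!\!\int\theta^n\varphi p_*^\gamma\,\nabla\cdot W^n}_{\text{Term 1}}+\underbrace{\int_0^t\!\!\int\theta^n\,\nabla(\varphi p_*^\gamma)\cdot W^n}_{\text{Term 2}}. \tag{25}$$

*Term 1.* Since $2\gamma=1+1/\kappa$, Eq. 3 gives $\|\varphi p_*^\gamma\|_2^2\le CMe^{-\ell/\kappa}$. Also $\|\nabla\cdot W^n\|_2^2\le D(p^n)/\sigma^2$, and $\int_0^tD(p^n_s)\,ds\le M$ by Eq. 8. Therefore
$$|\text{Term 1}|\le CM\sqrt{te^{-\ell/\kappa}/\sigma^2}=CM/\sqrt{C_2}.$$
Fix $C_2$ so that this is at most $M/8$.

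*Term 2.* By Proposition 2.2(3), a subsequence of $p^n$ converges to a solution that starts at $p_*$. By Eq. 8, that solution has zero dissipation. Hence $W^n\rightharpoonup0$ in $L^2(0,t;H^1)$.

The fields $Z_s^n=\theta_s^n\nabla(\varphi p_*^\gamma)$ are uniformly bounded and have a common compact support. They therefore lie in a compact subset of $H^{-1}$, on which the $H^{-1}$ topology agrees with the weak $L^2$ topology. For each $g\in C_c^1$, Eq. 15 with the test function $g/p_*$ shows that $s\mapsto\int g\,\theta_s^n$ is $\frac12$-Hölder, uniformly in $n$. So the curves $Z^n$ are equicontinuous in $H^{-1}$.

By Arzelà-Ascoli, a further subsequence of $Z^n$ converges in $C([0,t];H^{-1})$. Along it, Term 2 tends to zero. Eq. 25 then gives $\liminf H(p_t^n)\ge3M/8$ along this subsequence, a contradiction. ∎

### C.2 Proof of Theorem 3.2

Fix a final time $T\ge3$ and $R\ge\ln T$, and put $\ell=C_1R^2$. By Eq. 13 and Lemma 4.3, there is $C_3\ge1$ such that for $t\le T$ and $e^{\ell_0}\le r\le T$,
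$$H(p_t)\le C_3rD(p_t)+\frac{CR^{d+2}}r+b,\qquad b=C\int_{|x|>R}|x|^2p_0+C\,\frac{T+H(p_0)}{T^2}.$$
Let $t_0=2C_3e^{\ell_0}$. If $T\le t_0$, Eq. 10 follows from $H(p_T)\le H(p_0)$. Otherwise take $r=t/(2C_3)$ for $t\in[t_0,T]$. By Eq. 8, for almost every such $t$,
$$\frac d{dt}\Big(t^2\big(H(p_t)-b\big)\Big)=2t\big(H(p_t)-b\big)-t^2D(p_t)\le CR^{d+2}.$$
Integration gives
$$H(p_T)\le b+\frac{t_0^2H(p_0)}{T^2}+\frac{CR^{d+2}}T,$$
which proves Eq. 10.

By Eq. 19, $p_0$ has a finite second moment. So the choice $R=\ln t$ gives $H(p_t)\to0$. Under an exponential moment, take $R$ to be a large multiple of $\ln t$. Under a moment of order $m$, take $R=t^{1/(m+d)}$ for large $t$. ∎

### C.3 Proof of Theorem 3.3

Constants in this proof may also depend on $\sigma$ and $m$. Apply Eq. 14 with $q=1$ and $\Phi(y)=\zeta(y/\lambda)$. The quantity $|\Phi|+|y\Phi'|$ is bounded independently of $\lambda>0$. For $\varphi\in C_c^1$ supported in a ball $\mathcal B$, we obtain
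$$\Big|\int\varphi\,\zeta(p_t/\lambda)-\int\varphi\,\zeta(p_0/\lambda)\Big|\le C\|\varphi\|_{H^1}\int_0^t\|W_s\|_{H^1(\mathcal B)}\,ds. \tag{26}$$

**Part 1.** Suppose that $H(p_t)=O(t^{-1}(\ln t)^{-3})$. By Eq. 8 and Cauchy-Schwarz,
$$\int_{2^i}^{2^{i+1}}\sqrt{D(p_s)}\,ds\le\sqrt{2^iH(p_{2^i})}=O(i^{-3/2}).$$
Thus $\int_0^\infty\|W_s\|_{H^1}\,ds<\infty$. By dominated convergence,
$$\epsilon_j:=\int_0^\infty\|W_s\|_{H^1(\mathcal B_j)}\,ds\to0\qquad(j\to\infty).$$

Choose $\lambda_j>0$ so that on $\mathcal B_j$ one of $p_0,p_*$ is at most $\lambda_j$ and the other is at least $2\lambda_j$. Let $\varphi_j$, supported in $\mathcal B_j$, be translates of one bump function with integral $1$.

By Pinsker's inequality, $p_t\to p_*$ in $L^1$. For fixed $j$, the left side of Eq. 26 therefore tends to $1$ as $t\to\infty$. So $1\le C\|\varphi_1\|_{H^1}\epsilon_j$ for all $j$, a contradiction. The second assertion follows by combining this with Theorem 3.2.

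**Part 2.** For large $R$, let $\mathcal B$ be a ball of radius $R$ whose center has norm $2R$. Set
$$p_0=(1-R^{-m})p_*+2\lambda\mathbf 1_{\mathcal B},\qquad\lambda=\frac{R^{-m}}{2|\mathcal B|}.$$
Then $\int|x|^mp_0\le C$, and convexity of $H$ gives $H(p_0)\le CR^{2-m}$.

Choose $0\le\varphi\le1$ supported in $\mathcal B$, with $\int\varphi\ge cR^d$ and $\|\varphi\|_{H^1}\le CR^{d/2}$. Since $\zeta(p_0/\lambda)=0$ on $\mathcal B$, Eqs. 26 and 8 give
$$\int\varphi\,\zeta(p_t/\lambda)\le CR^{d/2}\sqrt{tR^{2-m}}\le\tfrac12\int\varphi,$$
provided that $R$ is chosen by $t=c'R^{m+d-2}$ with $c'$ small.

Hence $p_t>\lambda$ on a subset of $\mathcal B$ of volume at least $cR^d/2$. On that subset, Eq. 2 gives $\ln(p_t/p_*)-1\ge cR^2$ for large $R$. Since $\Psi\ge0$,
$$H(p_t)\ge c\lambda R^{d+2}\ge cR^{2-m}\ge c\,t^{-(m-2)/(m+d-2)}.\qquad∎$$
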